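# Limits of efficiency gains from exclusion restrictions in causal mediation with a binary intermediate confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Díaz, Hejazi, Rudolph and van der Laan estimated interventional mediation effects in a trial where assignment acts only through uptake, but left these exclusion restrictions unused. We determine how much using them can help in a two-arm trial with binary, monotone uptake. Our results assume overlap and are local asymptotic. They hold at laws where assignment is independent of mediator and outcome given uptake and covariates. If the structural errors are assumed independent, the variance can fall by an arbitrarily large factor. If only the identifying assumptions are added to the exclusions, the minimax risk does not fall at all. If those assumptions follow from a confounding graph, unknown in each of $k$ covariate strata, one-sided Wald bounds remain minimax. Mean squared error can then be reduced, but by at most half. For many balanced strata we find the largest possible reduction, which has order $k^{-1/2}$, together with its exact constant and a shrinkage estimator attaining it.

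## 1 Introduction

Many trials randomize an offer, such as a housing voucher, which participants are free to decline. Investigators often want to know how much of the effect of the offer passes through a later variable. Uptake is affected by the offer and affects both this mediator and the outcome, so natural effects are generally unidentified (Avin et al., 2005). Interventional effects remain identified (VanderWeele et al., 2014), and Díaz et al. (2021) constructed estimators that attain their non-parametric efficiency bound. In their application the offer has no direct effect on the mediator or the outcome. They note this, but do not exploit it. We ask what is lost.

Earlier work on such questions is of two kinds. The first treats missing arrows as conditional independences and derives a smaller efficiency bound (e.g., Rotnitzky and Smucler, 2020). The closest example is Rudolph et al. (2021), who encode the same two exclusions in this way. For transported effects with the intervention distribution held fixed, they find large gains for the direct effect. The second kind starts from a model with latent variables and derives its observable implications. For a binary instrument with monotone uptake these are inequalities (Balke and Pearl, 1997; Kitagawa, 2015). Chen and Santos (2018) and Chen and Xie (2025) explain when observable implications improve efficiency. Mediation lies between the two cases: it rules out mediator-outcome confounding given uptake, but allows uptake itself to be confounded.

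Our contribution is to determine the attainable gain in this intermediate case. We work locally, under overlap, at laws for which the conditional independences are true. For two arms and binary, monotone uptake, we show that (i) the exclusions and identifying assumptions give no minimax gain, even to irregular estimators. If the assumptions follow from an unknown confounding graph, then (ii) one-sided confidence bounds still gain nothing in the worst case, and (iii) mean squared error falls by at most half. When the graph may differ among many balanced strata, (iv) we find the largest reduction with its exact constant.

The model in (ii)-(iv) is a union of smooth models. It is known that regular estimators at the intersection of such models are governed by the sum of the tangent spaces (Robins and Rotnitzky, 2001). That fact does not determine the minimax risk, which can be strictly smaller here. Cai and Low (2004) obtain minimax rates over unions of convex sets, whereas (iv) concerns a second-order constant. To our knowledge (i)-(iv) are new.

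Several tools are borrowed. The construction for (i) uses the fact that multiplicative selection preserves independence (Hernán et al., 2004). The argument for (ii) is a two-point comparison, as in Armstrong and Kolesár (2018). The proof of (iv) uses the identities of Brown (1971) and Stein (1981), following the second-order minimax theory of Levit (1980) and Bickel (1981).

## 2 Notation and definition of the models

We observe $n$ independent copies of $O=(W,A,Z,M,Y)$. Assignment $A$ and uptake $Z$ are binary, the covariates $W$ and mediator $M$ are vectors of any dimension, and $Y\in[0,1]$. The exclusion restrictions are expressed by the structural equations

$$
\begin{gathered}
W=f_W(U_W),\quad A=f_A(W,U_A),\quad Z=f_Z(W,A,U_Z),\\
M=f_M(W,Z,U_M),\quad Y=f_Y(W,Z,M,U_Y).
\end{gathered}
$$

Subscripts denote counterfactuals; for example, $Y_{a,m}=f_Y(W,Z_a,m,U_Y)$. Let $\mathcal P$ be the set of laws of $O$ generated by such equations when

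- (A1) $U_A$ is independent of the other errors;
- (A2) $Z_1\ge Z_0$;
- (A3) $U_Y\perp M\mid(W,A,Z)$.

These imply the identifying conditions $Y_{a,m}\perp A\mid W$, $M_a\perp A\mid W$ and $Y_{a,m}\perp M\mid(W,A=a,Z)$. Díaz et al. state the last condition without restricting it to $A=a$. We write $\mathcal P^\times\subset\mathcal P$ for the laws that can be generated with this stronger version holding as well.

Condition (A3) is often defended by drawing a graph. The graph must have no latent common cause of $M$ and $Y$. Because (A3) conditions on $Z$, it must also lack a latent common cause of $Z$ and $M$, or one of $Z$ and $Y$. Thus either

$$
U_M\perp(U_Z,U_Y)\mid W\qquad\text{or}\qquad U_Y\perp(U_Z,U_M)\mid W. \tag{1}
$$

These alternatives imply, respectively,

$$
M\perp A\mid(W,Z)\qquad\text{and}\qquad Y\perp A\mid(W,Z,M). \tag{2}
$$

Fix a partition $\mathcal W_1,\dots,\mathcal W_k$ of the covariate space, such as study sites. Let $\mathcal P_k\subset\mathcal P$ require one unspecified alternative in (1) on each stratum. The case $k=1$ is a single unknown graph. Let $\mathcal P_{\rm ind}$ require both alternatives everywhere. Then $\mathcal P_{\rm ind}\subset\mathcal P_k\subset\mathcal P$.

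### 2.1 Interventional effects and their influence function

Write $g(a\mid w)$ and $q(z\mid a,w)$ for the conditional probabilities of $A$ and $Z$, $p$ for conditional laws of $M$, and $b$ for the outcome regression. The interventional mean is

$$
\theta(a',a^\star)=E\sum_z q(z\mid a',W)\int b(a',z,m,W)\,p(dm\mid a^\star,W).
$$

Our target $\psi$ is any fixed linear combination of these means. This covers the direct, indirect and total interventional effects.

Throughout, $P$ is a law satisfying both independences in (2) and, for some $\epsilon>0$ and all $a,w$,

- (C1) $g(a\mid w)\ge\epsilon$ and $\pi(w):=q(1\mid1,w)-q(1\mid0,w)\ge\epsilon$;
- (C2) the laws of $M$ given $(Z,W)=(0,w)$ and $(1,w)$ have likelihood ratio in $[\epsilon,1/\epsilon]$.

One-sided noncompliance, $q(1\mid0,w)=0$, is allowed. Under $P$, $b$ does not depend on $a$. Define

$$
c(z,m,w)=\frac{p(dm\mid a^\star,w)}{p(dm\mid z,w)},\qquad \bar b(m,w)=\sum_z b(z,m,w)q(z\mid a',w).
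$$

Let $u(z,w)$ and $v(w)$ be the integrals of $b$ and $\bar b$ against $p(dm\mid a^\star,w)$. By Theorem 1 of Díaz et al., the efficient influence function of $\theta$ at $P$ is

$$
D=\frac{1\{A=a'\}}{g(a'\mid W)}\{c(Y-b)+u-v\}+\frac{1\{A=a^\star\}}{g(a^\star\mid W)}(\bar b-v)+v-\theta .
$$

With $e(a\mid z,w)=P(A=a\mid Z=z,W=w)$, put

$$
\begin{aligned}
D_M&=\frac{1\{A=a^\star\}-e(a^\star\mid Z,W)}{g(a^\star\mid W)}\,\{\bar b-E(\bar b\mid Z,W)\},\\
D_Y&=\frac{1\{A=a'\}-e(a'\mid Z,W)}{g(a'\mid W)}\,c\,(Y-b),
\end{aligned} \tag{3}
$$

and $D_0=D-D_M-D_Y$. From now on these symbols denote the corresponding linear combinations for $\psi$. The three parts are bounded and orthogonal. Write $1_j=1\{W\in\mathcal W_j\}$ and

$$
\sigma_0^2=ED_0^2,\qquad s_j^2=E(1_jD_M^2),\qquad t_j^2=E(1_jD_Y^2),\qquad \Gamma=\Big(\sum_j s_j^2t_j^2\Big)^{1/2}.
$$

With $\sigma_M^2=\sum_js_j^2$ and $\sigma_Y^2=\sum_jt_j^2$, the non-parametric efficiency bound is $\sigma^2=\sigma_0^2+\sigma_M^2+\sigma_Y^2$. We assume $\sigma>0$.

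### 2.2 Local minimax risk

A *local sequence* is a sequence of laws with $dQ_n/dP=1+n^{-1/2}h_n$, where the $h_n$ are uniformly bounded and converge in $L_2(P)$ to a score $h$. The local minimax risk of a model $\mathcal Q$ is

$$
R(\mathcal Q)=\inf_{(T_n)}\ \sup_{(Q_n)\subset\mathcal Q}\ \lim_{K\to\infty}\limsup_{n\to\infty}E_{Q_n}\min\big[n\{T_n-\psi(Q_n)\}^2,K\big].
$$

The infimum is over all estimator sequences, and the supremum is over local sequences.

Let $\hat\psi$ be any estimator satisfying $\hat\psi=\psi(P)+n^{-1}\sum_iD(O_i)+o_P(n^{-1/2})$. The one-step and targeted estimators of Díaz et al. have this form under their conditions, as amended in their 2024 correction. The risk of $\hat\psi$ is $\sigma^2$ along every local sequence.

## 3 Optimal estimation of $\psi$ under the exclusion restrictions

With independent errors, the usual projection argument gives $R(\mathcal P_{\rm ind})=\sigma_0^2$. Section 5 shows that $\sigma_0^2/\sigma^2$ can be arbitrarily small. None of this gain is available from the exclusions and identifying assumptions alone.

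**Theorem 1 (No gain from the exclusion restrictions).** *Let $P$ satisfy both parts of (2), (C1) and (C2). There is $\delta>0$, depending only on $\epsilon$, such that $\mathcal P$ contains every law $Q$ with $|dQ/dP-1|\le\delta$. Consequently*

$$R(\mathcal P)=\sigma^2 .$$

*Both statements hold for $\mathcal P^\times$ if, in addition, the laws of $Y$ given $(Z,M,W)=(0,m,w)$ and $(1,m,w)$ have likelihood ratio in $[\epsilon,1/\epsilon]$.*

The additional condition holds for binary $Y$ with $\epsilon\le b\le1-\epsilon$. The first statement also transfers to $\mathcal P$ any other non-parametric lower bound built from uniformly small perturbations of $P$.

The theorem rests on a construction. For a law $Q$, suppress $w$ and let $p_z^+$ and $F_z^+(\cdot\mid m)$ be the conditional laws of $M$ and of $Y$ given $M=m$, among units with $Z=z$ and $A=z$. Let $p_z^-$ and $F_z^-$ be the same laws among units with $Z=z$ and $A=1-z$. Put $\kappa_z=q(z\mid1-z)/q(z\mid z)$.

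**Lemma 1 (Structural representation).** *Suppose that under $Q$ both arms have positive probability and $\pi>0$, for every $w$. Suppose also that, for some versions of the conditional laws, measurable $\alpha_z(w),\beta_z(w)\in(0,1]$ satisfy*

$$
p_z^+\ge\alpha_zp_z^-,\qquad F_z^+(\cdot\mid m)\ge\beta_zF_z^-(\cdot\mid m)\ \text{ for all }m,\qquad \alpha_z\beta_z\ge\kappa_z .
$$

*Then $Q\in\mathcal P$. The errors can be chosen so that the first alternative in (1) holds wherever $\alpha_0=\alpha_1=1$, and the second wherever $\beta_0=\beta_1=1$.*

The mechanism has a simple interpretation. Suppose a family may have two independent reasons to move, one related to the mediator and one to the outcome, and declines the voucher only if it has neither. Selection then changes both distributions among those who decline, yet creates no confounding between them.

## 4 Efficient estimation under a confounding graph

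One may prefer to rule out this mechanism, since no graph certifies it. The next result shows that doing so recovers little, as long as the graph is unknown. Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Bounds for any number of strata).** *Let $P$ satisfy both parts of (2), (C1) and (C2), and let $k\ge1$.*

*(i) Let $0<\alpha<1$. Suppose $\liminf_n Q_n\{L_n\le\psi(Q_n)\}\ge1-\alpha$ along every local sequence in $\mathcal P_k$. Then, for every $x>0$,*

$$
\inf_{(Q_n)\subset\mathcal P_k}\limsup_n Q_n\{L_n>\psi(Q_n)-xn^{-1/2}\}\le\Phi\{x/\sigma-\Phi^{-1}(1-\alpha)\}.
$$

*The Wald lower bound based on $\hat\psi$ and a consistent estimate of $\sigma$ attains equality.*

*(ii) We have*

$$
\sigma^2/2\le\sigma_0^2+\sum_j\max(s_j^2,t_j^2)\le R(\mathcal P_k)\le\sigma^2,
$$

*and $R(\mathcal P_k)<\sigma^2$ if and only if $\Gamma>0$.*

Ignorance of the graph matters here. An analyst who knows which alternative in (1) holds can remove $\sigma_M^2$ or $\sigma_Y^2$. At laws where one part of (2) fails, the data can supply that knowledge, and our lower bounds are not claimed there.

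### 4.1 Shrinkage estimator

Assume all $s_j,t_j>0$. Choose constants $\lambda\in(0,1)$ and $B,C>0$. Let $N$ be standard normal, and set

$$
\phi(x)=B\tanh(x/B),\qquad \chi(x)=2^{-1/2}-e^{-x^2/2},\qquad a_1=E\phi'(N),\qquad a_2=E\phi(N)^2<1 .
$$

*Step 1.* For each stratum, compute the weight $\omega_j=s_jt_j/\Gamma$ and the statistics

$$
\xi_j=\frac1{s_j\sqrt n}\sum_i(1_jD_M)(O_i),\qquad \zeta_j=\frac1{t_j\sqrt n}\sum_i(1_jD_Y)(O_i).
$$

*Step 2.* Compute

$$
\begin{aligned}
S_1&=\sum_j\omega_j\{t_j\phi(\xi_j)+s_j\phi(\zeta_j)\},&
S_2&=\sum_j\omega_j\phi(\xi_j)\phi(\zeta_j),\\
S_3&=1-a_2^2+\sum_j\omega_j^2\phi(\xi_j)^2\phi(\zeta_j)^2,&
S_4&=\sum_j\omega_j\{s_j\chi(\xi_j)\phi(\zeta_j)+t_j\phi(\xi_j)\chi(\zeta_j)\}.
\end{aligned}
$$

*Step 3.* Return $\tilde\psi=\hat\psi+n^{-1/2}G$, where

$$
G=-S_1(\lambda+S_2)/S_3-CS_4. \tag{4}
$$

The statistics $\xi_j$ and $\zeta_j$ test the two parts of (2), so in $\mathcal P_k$ at least one has limiting mean zero. Subtracting $\lambda S_1$ lowers the variance at the price of bias. In the limit $S_2$ has mean zero, and its covariance with the error of $\hat\psi$ is proportional to that bias. The term $S_1S_2$ therefore recovers the squared bias. The terms $S_3$ and $S_4$ control large departures from (2).

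**Theorem 3 (Exact gain for many strata).** *Fix $\Lambda\ge1$ and $\eta>0$. There is $\delta>0$, depending only on $(\Lambda,\eta)$, with the following property. Let $P$ satisfy both parts of (2), (C1) and (C2). Suppose that, for all $j$,*

$$
s_j,t_j>0,\qquad \Lambda^{-1}\le s_j/t_j\le\Lambda,\qquad s_jt_j\le\delta\Gamma .
$$

*Then*

$$
\sigma^2-(4+\eta)\Gamma\ \le\ R(\mathcal P_k)\ \le\ \sigma^2-(4-\eta)\Gamma .
$$

*For suitable $\lambda,B,C$ depending only on $\eta$, the risk of $\tilde\psi$ satisfies the upper bound along every local sequence in $\mathcal P_k$.*

In particular, if $\sigma_M,\sigma_Y>0$ and the strata contribute equally to each, then

$$
R(\mathcal P_k)=\sigma^2-\{4+o(1)\}\frac{\sigma_M\sigma_Y}{\sqrt k}\qquad(k\to\infty).
$$

The limit in $n$ is taken before the limit in $k$.

In practice the functions in (3) are estimated with cross-fitting. Each expression in (3) is a product of two residuals that are conditionally independent under $P$. The bias of its estimate is thus bounded by a constant times a product of two $L_2$ errors. Suppose all estimates are uniformly bounded, $\hat g$ is bounded away from zero, and all errors are $o_P(n^{-1/4})$. Then $(\xi_j,\zeta_j,s_j,t_j)$ change by $o_P(1)$, and by contiguity the risk of $\tilde\psi$ is unchanged.

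## 5 Illustration

Let $W$ be uniform on $[0,1]$ and independent of the other variables, with $k$ equal intervals as strata. Let $g=1/2$ and $q(1\mid a)=\{1+(2a-1)\pi\}/2$, where $0<\pi<1$. Take $(M,Y)$ independent of $(A,Z)$, with $r=\operatorname{var}\{b(M)\}/\operatorname{var}(Y)\in(0,1)$.

For the indirect effect $\theta(1,1)-\theta(1,0)$, we have $D=2(2A-1)\{b(M)-EY\}$ and $D_Y=0$. For the total effect $\theta(1,1)-\theta(0,0)$, we have $D=2(2A-1)(Y-EY)$. In both cases $D_0$ is obtained by replacing $2A-1$ with $\pi(2Z-1)$. The ratios $R/\sigma^2$ are as follows.

| Model | Indirect effect | Total effect |
|---|---|---|
| $\mathcal P$ | $1$ | $1$ |
| $\mathcal P_k$ | $1$ | $1-\{4+o(1)\}(1-\pi^2)\{r(1-r)/k\}^{1/2}$ |
| $\mathcal P_{\rm ind}$ | $\pi^2$ | $\pi^2$ |

At $\pi=1/2$, assuming independent errors is worth a fourfold increase in sample size. For the indirect effect, even a single unknown graph retains none of this gain.

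## Supplementary material

### S1 Lemma 1

*Proof.* Work given $W=w$, and draw $A$ with an independent error. Let $U_Z$ be the compliance type. A unit always takes value $z$ with probability $q(z\mid1-z)$, and is a complier, with $Z_a=a$, with probability $\pi$. This reproduces $q$ and satisfies (A1) and (A2).

Given the type, draw binary pairs $(I_0,J_0)$ and $(I_1,J_1)$ independently. If the unit always takes $z$, set $(I_z,J_z)=(1,1)$. Otherwise draw $(I_z,J_z)$ from

$$
\frac{\text{Bernoulli}(\alpha_z)\otimes\text{Bernoulli}(\beta_z)-\kappa_z\delta_{(1,1)}}{1-\kappa_z}.
$$

This is a probability law because $\alpha_z\beta_z\ge\kappa_z$.

Let $U_M=(I_0,I_1,V_M)$ and $U_Y=(J_0,J_1,V_Y)$, where $V_M,V_Y$ are new independent uniform variables. When $Z=z$, use $V_M$ to draw $M$ from $p_z^-$ if $I_z=1$, and from $(p_z^+-\alpha_zp_z^-)/(1-\alpha_z)$ otherwise. Use $V_Y$ to draw $Y$ from $F_z^-(\cdot\mid M)$ if $J_z=1$, and from $(F_z^+-\beta_zF_z^-)(\cdot\mid M)/(1-\beta_z)$ otherwise. A case with zero denominator has probability zero.

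Given $A=1-z$ and $Z=z$, the unit always takes $z$. Then $M$ depends only on $V_M$, so it is independent of $U_Y$, and the conditional laws are $p_z^-$ and $F_z^-$.

Given $A=z$ and $Z=z$, the unit always takes $z$ with probability $\kappa_z$, and is otherwise a complier. Hence $I_z$ and $J_z$ are independent with means $\alpha_z$ and $\beta_z$. The pair $(I_{1-z},J_{1-z})$ has the same law for both types, so it is independent of $(I_z,J_z)$. Thus $M\perp U_Y$, and the conditional laws are $p_z^+$ and $F_z^+$. This proves (A3) and reproduces $Q$.

Finally, $\alpha_0=\alpha_1=1$ makes $I_0,I_1$ constant, and $\beta_0=\beta_1=1$ makes $J_0,J_1$ constant. This gives the last statement. ∎

### S2 Additional results

**Lemma 2 (The models near $P$).** *For small $\delta$ depending only on $\epsilon$, every $Q$ with $|dQ/dP-1|\le\delta$ lies in $\mathcal P$. It lies in $\mathcal P_k$ if one part of (2) holds on each stratum, and in $\mathcal P_{\rm ind}$ if both hold.*

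*Proof.* Put $\varrho=(1+\delta)/(1-\delta)$. Every conditional law under $Q$ has a version within a factor $\varrho$ of its counterpart under $P$. For small $\delta$, therefore, $\pi\ge\epsilon/2$ and $\kappa_z\le1-\epsilon/2$ under $Q$.

Since $P$ satisfies (2), the first two inequalities of Lemma 1 hold with $\alpha_z=\beta_z=\varrho^{-2}$. The third holds once $\varrho^{-4}\ge1-\epsilon/2$. Where $Q$ satisfies a part of (2), use the same version in both arms and raise the corresponding constants to one. ∎

Consider now independent Gaussian observations

$$
\xi_0\sim N(\mu_0,1),\qquad \xi_j\sim N(\mu_j,1),\qquad \zeta_j\sim N(\nu_j,1)\qquad(1\le j\le k), \tag{5}
$$

with target $\sigma_0\mu_0+\sum_j(s_j\mu_j+t_j\nu_j)$. Coordinates with zero coefficient are omitted, and their means are read as zero. For $\mathcal P$ the means are unrestricted. For $\mathcal P_k$ require $\mu_j\nu_j=0$, and for $\mathcal P_{\rm ind}$ require $\mu_j=\nu_j=0$, for all $j\ge1$. Put $S=\sigma_0\xi_0+\sum_j(s_j\xi_j+t_j\zeta_j)$.

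**Lemma 3 (Gaussian reduction).** *For each of the three models, $R$ is at least the minimax risk in (5) over randomized estimators. For continuous $G$, the maximal local risk of $\hat\psi+n^{-1/2}G(\xi,\zeta)$ equals the maximal risk of $S+G$ in (5).*

*Proof.* Let $f$ be the bounded orthonormal vector with entries $D_0/\sigma_0$, $1_jD_M/s_j$ and $1_jD_Y/t_j$. A local sequence is contiguous to $P$. By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), $\Delta_n=n^{-1/2}\sum_if(O_i)$ converges along it to $N\{E(fh),I\}$.

Each of the four laws defining $\theta$ changes by a factor $1+O(n^{-1/2})$, uniformly. Expanding their product gives $\sqrt n\{\psi(Q_n)-\psi(P)\}\to E(Dh)$, which is the target in (5).

We next check that the possible vectors $E(fh)$ are those listed. Suppose the first part of (2) holds on $\mathcal W_j$ under $Q_n$ for infinitely many $n$. For these $n$, the two residuals in each term of $D_M$ are independent given $(W,Z)$, and each has conditional mean $O(n^{-1/2})$. Hence $E_{Q_n}(1_jD_M)=O(n^{-1})$, which forces $\mu_j=0$. Conditioning on $(W,Z,M)$ shows in the same way that the second part forces $\nu_j=0$.

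Conversely, given a permitted mean vector $\boldsymbol\mu$, let $h=\boldsymbol\mu^\top f$ and

$$
h^{(1)}=E(h\mid W,A,Z),\qquad h^{(2)}=E(h\mid W,A,Z,M)-h^{(1)},\qquad h^{(3)}=h-h^{(1)}-h^{(2)}.
$$

For large $n$, set $dQ_n/dP=\prod_{l=1}^3(1+n^{-1/2}h^{(l)})$. The second and third factors tilt the conditional laws of $M$ and $Y$. By (3), $h^{(2)}$ is free of $A$ on $\mathcal W_j$ when $\mu_j=0$, and $h^{(3)}$ is free of $A$ there when $\nu_j=0$. Lemma 2 places $Q_n$ in the model. The second assertion now follows from the continuous mapping theorem.

For the first, let $T_n$ have finite maximal risk. Then $\sqrt n\{T_n-\psi(P)\}$ is tight under $P$. Along a subsequence it converges jointly with $\Delta_n$ to some $(T,\Delta)$. Under the sequence just constructed, Le Cam's third lemma tilts this limit by $\exp(\boldsymbol\mu^\top\Delta-|\boldsymbol\mu|^2/2)$. The law of $T$ given $\Delta$ is therefore free of $\boldsymbol\mu$. So $T$ is a randomized estimator in (5), and by monotone convergence its risk is at most that of $T_n$. ∎

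For $\mathcal P_{\rm ind}$, taking $G=-\sum_j(s_j\xi_j+t_j\zeta_j)$ confirms that $R=\sigma_0^2$. The sequences constructed above leave $g$ unchanged, because $E(D\mid W,A)$ is free of $A$. All our lower bounds therefore persist when the randomization probabilities are known.

### S3 Theorem 1

*Proof.* The claims for $\mathcal P$ follow from Lemmas 2 and 3, since the unrestricted minimax risk in (5) is $\sigma^2$. For $\mathcal P^\times$ it suffices to show that this model also contains every $Q$ close enough to $P$.

Fix $w$, use the versions in Lemma 2, and put $n_z=q(z\mid1-z)$. Draw the compliance type as before, and attach a label $J\in\{0,1,*\}$. A unit that always takes $z$ has $J=z$. Among compliers, the three labels receive unconditional probabilities $x$, $x$ and $\pi-2x$.

If $J=j\in\{0,1\}$, draw $Y$ from $F_j^-(\cdot\mid M)$, whatever the value of $Z$. If $J=*$ and $Z=z$, draw it from

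$$
\frac{(n_z+\pi)F_z^+-(n_z+x)F_z^--xF_{1-z}^-}{\pi-2x}.
$$

When $Z=z$, draw $M$ from $p_z^-$ for units that always take $z$. Draw it from $\{(n_z+x)p_z^+-n_zp_z^-\}/x$ for compliers with $J=z$, and from $p_z^+$ otherwise. Use independent uniform variables $V_M,V_Y$ for these draws, and let $U_Y=(J,V_Y)$.

We have

$$
\pi\ge\epsilon/2,\qquad p_z^-\le\varrho^2p_z^+,\qquad F_z^-\le\varrho^2F_z^+,\qquad F_{1-z}^-\le\varrho^2\epsilon^{-1}F_z^+ .
$$

So all the measures above are probability laws if $x=\epsilon^2/20$ and $\varrho^2\le1+x$.

Given $A=z$ and $Z=z$, the mediator has law $p_z^+$ for each value of $J$, and averaging the outcome law over $J$ gives $F_z^+$. Given $A=1-z$ and $Z=z$, the label is constant and the laws are $p_z^-$ and $F_z^-$. Hence (A3) holds and $Q$ is reproduced.

Finally, $Y_{a,m}$ is a function of $(W,U_Y)$. Indeed, it ignores $Z_a$ unless $J=*$, and in that case $Z_a=a$. Thus (A3) gives $Y_{a,m}\perp M\mid(W,A,Z)$ for both values of $a$. ∎

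### S4 Theorem 2

*Proof.* (i) Take $\tau>x/\sigma^2$. The proof of Lemma 3 provides local sequences $Q_n'$ and $Q_n''$ in $\mathcal P_k$ with scores $-\tau D_Y$ and $\tau(D_0+D_M)$. These scores differ by $\tau D$. Hence $\sqrt n\{\psi(Q_n'')-\psi(Q_n')\}\to\tau\sigma^2$, and the log likelihood ratio of the samples converges under $Q_n'$ to $N(-\tau^2\sigma^2/2,\tau^2\sigma^2)$.

The test that rejects when $L_n>\psi(Q_n')$ has asymptotic level at most $\alpha$ under $Q_n'$. By the Neyman–Pearson lemma, its limiting power under $Q_n''$ is at most $\Phi\{\tau\sigma-\Phi^{-1}(1-\alpha)\}$. For large $n$ it rejects whenever $L_n>\psi(Q_n'')-xn^{-1/2}$. Let $\tau\downarrow x/\sigma^2$. The Wald bound attains equality because $\sqrt n\{\hat\psi-\psi(Q_n)\}$ converges to $N(0,\sigma^2)$ along every local sequence.

(ii) In each pair of (5), set the mean with the smaller coefficient to zero and leave the other free. This gives the lower bound, which equals $\sigma^2$ when $\Gamma=0$.

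Define the directional derivative $\partial=\sum_j(s_j\partial_{\xi_j}+t_j\partial_{\zeta_j})$. For bounded smooth $G$ with bounded derivatives, Stein's identity gives

$$
\text{risk of }S+G=\sigma^2+E(2\,\partial G+G^2). \tag{6}
$$

If $s_jt_j>0$, take $G=-\lambda(t_j\tanh\xi_j+s_j\tanh\zeta_j)$. One of $\mu_j,\nu_j$ is zero, so the expectation in (6) is at most

$$
-2\lambda s_jt_j\,E\operatorname{sech}^2N+\lambda^2(s_j+t_j)^2 .
$$

This is negative for small $\lambda>0$. ∎

### S5 Theorem 3

*Proof.* By Lemma 3 we may work in (5). Rescaling the target, assume $\Gamma=1$. Then

$$
s_jt_j=\omega_j,\qquad \sum_j\omega_j^2=1,\qquad s_j^2,t_j^2\le\Lambda\omega_j,\qquad \omega_j\le\delta .
$$

**Lower bound.** An increasingly diffuse independent prior on $\mu_0$ contributes $\sigma_0^2$ to the Bayes risk. Put a prior on the other means, and let $m$ be the marginal density of $(\xi_j,\zeta_j)_{j\ge1}$. The posterior mean of $\sum_j\{s_j(\xi_j-\mu_j)+t_j(\zeta_j-\nu_j)\}$ is $-\partial\log m$. This gives Brown's identity, and hence

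$$
R(\mathcal P_k)\ge\sigma^2-E(\partial\log m)^2. \tag{7}
$$

Draw $\vartheta$ from a density $\rho$ whose square root is smooth and supported in $[-L,L]$. Given $\vartheta$, draw the pairs of means independently, using each of the following with probability one half:

$$
\begin{aligned}
&\mu_j\sim N\{2s_j\vartheta,\,2s_j^2(L^2-\vartheta^2)\},\quad\nu_j=0;\\
&\nu_j\sim N\{2t_j\vartheta,\,2t_j^2(L^2-\vartheta^2)\},\quad\mu_j=0 .
\end{aligned}
$$

The variances are chosen so that $\operatorname{var}(\mu_j\mid\vartheta)$ and $\operatorname{var}(\nu_j\mid\vartheta)$ do not depend on $\vartheta$.

Let $m_j$ be the density of $(\xi_j,\zeta_j)$ given $\vartheta$, and put $\ell_j=(\partial+\partial_\vartheta)\log m_j$. The $\vartheta$-derivative of $\rho\prod_jm_j$ integrates to zero over $\vartheta$. Therefore

$$
\partial\log m=E\Big(\frac{\rho'}{\rho}(\vartheta)+\sum_j\ell_j\ \Big|\ \xi,\zeta\Big).
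$$

Given $\vartheta$, the $\ell_j$ are independent with mean zero. Jensen's inequality yields

$$
E(\partial\log m)^2\le\int\frac{\rho'^2}{\rho}+\sum_jE\ell_j^2. \tag{8}
$$

Fix $j$ and drop it from the notation. Below, $O(\omega^a)$ denotes a term bounded by $\omega^a$ times a polynomial in $|\xi|,|\zeta|$ that depends only on $(L,\Lambda)$. Write $m_j=(f_1+f_2)/2$ for the two mixture components, and put $\ell^{(i)}=(\partial+\partial_\vartheta)\log f_i$. With $V=1+2s^2(L^2-\vartheta^2)$, differentiation gives

$$
\begin{aligned}
\ell^{(1)}&=\frac{s(\xi-2s\vartheta)}V-t\zeta-2s^2\vartheta\Big\{\frac{(\xi-2s\vartheta)^2}{V^2}-\frac1V\Big\}\\
&=s\xi-t\zeta-2\vartheta s^2\xi^2+O(\omega^{3/2}).
\end{aligned}
$$

By symmetry, $\ell^{(2)}=t\zeta-s\xi-2\vartheta t^2\zeta^2+O(\omega^{3/2})$. Also $\tfrac12\log(f_1/f_2)=\vartheta(s\xi-t\zeta)+O(\omega)$. Using $|\tanh y-y|\le|y|^3/3$, we obtain

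$$
\begin{aligned}
\ell&=\frac{\ell^{(1)}+\ell^{(2)}}2+\frac{\ell^{(1)}-\ell^{(2)}}2\tanh\Big(\frac12\log\frac{f_1}{f_2}\Big)\\
&=-\vartheta(s^2\xi^2+t^2\zeta^2)+\vartheta(s\xi-t\zeta)^2+O(\omega^{3/2})\\
&=-2\vartheta\omega\,\xi\zeta+O(\omega^{3/2}).
\end{aligned}
$$

Each moment of $(\xi,\zeta)$ given $\vartheta$ is uniformly bounded, and $E(\xi^2\zeta^2\mid\vartheta)=1+O(\omega)$. Summing over $j$, the right side of (8) is therefore

$$
\int\frac{\rho'^2}{\rho}+4\int\vartheta^2\rho+O(\delta^{1/2}).
$$

For the $N(0,1/2)$ density the first two terms sum to $4$. Smoothly truncating its square root gives a permitted $\rho$ for which they sum to at most $4+\eta/2$. Fix this $\rho$ and take $\delta$ small. Then (7) proves the lower bound.

**Upper bound.** Choose $\lambda<1$ with $4\lambda^2\ge4-\eta/2$. Since $a_1\to1$ as $B\to\infty$, choose $B$ with $2a_1>1+\lambda^2$. In particular $a_1>\lambda$.

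Put $\bar\chi(y)=E\chi(y+N)=2^{-1/2}(1-e^{-y^2/4})$. The functions $y\mapsto E\phi'(y+N)$ and $y\mapsto E\phi(y+N)^2$ are even and bounded, with bounded second derivatives. The second is minimized at zero, because $\phi^2$ is even and increasing on $[0,\infty)$. So, for some $C_0$ depending only on $B$,

$$
E\phi'(y+N)\ge a_1-C_0\bar\chi(y),\qquad a_2\le E\phi(y+N)^2\le a_2+C_0\bar\chi(y). \tag{9}
$$

Take $C=3C_0$.

Fix any means with $\mu_j\nu_j=0$ for all $j\ge1$. Write

$$
\tau=ES_1,\qquad \bar S=ES_3,\qquad \gamma=\sum_j\omega_j^2\,\bar\chi(\mu_j+\nu_j)\ge0 .
$$

One member of each pair is standard normal, and $E\phi(N)=E\chi(N)=E\chi'(N)=0$. Thus every summand of $S_2$ and $S_4$ has mean zero, and

$$
E\,\partial S_2=a_1\tau,\qquad E\,\partial S_4=a_1\gamma,\qquad ES_2^2=\bar S-(1-a_2^2)\le\bar S .
$$

Since $\partial S_1=\sum_j\omega_j^2\{\phi'(\xi_j)+\phi'(\zeta_j)\}\in[0,2]$, (9) gives $E\,\partial S_1\ge2a_1-C_0\gamma$ and $1\le\bar S\le1+C_0\gamma$. Hence

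$$
E(\partial S_1)/\bar S\ \ge\ E\,\partial S_1-2(\bar S-1)\ \ge\ 2a_1-3C_0\gamma. \tag{10}
$$

In the remaining estimates, constants depend only on $(\Lambda,\eta)$ and not on the means. Each of $S_1,S_3,S_4,\partial S_1,\partial S_2$ is, up to a constant, a sum of independent bounded terms whose squared bounds add to $O(\delta)$. By Hoeffding's inequality, each differs from its mean by $O(\delta^{1/2})$ in every fixed $L_p$ norm. Likewise $S_2=O(1)$ in every fixed $L_p$ norm. Pointwise, $1-a_2^2\le S_3\le1+B^4$ and $|\partial S_3|=O(\delta^{1/2})$.

Differentiating (4) gives

$$
\partial G=-\frac{(\partial S_1)(\lambda+S_2)+S_1\,\partial S_2}{S_3}+\frac{S_1(\lambda+S_2)\,\partial S_3}{S_3^2}-C\,\partial S_4 .
$$

By Hölder's inequality,

$$
\begin{aligned}
E\,\partial G&=-\frac{\lambda E\,\partial S_1+a_1\tau^2}{\bar S}-Ca_1\gamma+O\{\delta^{1/2}(1+\tau^2)\},\\
EG^2&=\frac{\tau^2(\lambda^2+ES_2^2)}{\bar S^2}+O\{\delta^{1/2}(1+\tau^2)\}.
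\end{aligned}
$$

Now use (10), $\bar S\ge1$ and $ES_2^2\le\bar S$ to get

$$
E(2\,\partial G+G^2)\le-4\lambda a_1-6C_0(a_1-\lambda)\gamma-\frac{2a_1-1-\lambda^2}{1+B^4}\,\tau^2+O\{\delta^{1/2}(1+\tau^2)\}.
$$

The term in $\gamma$ is non-positive. For small $\delta$, the negative multiple of $\tau^2$ absorbs the error proportional to $\tau^2$. What remains is at most $-4\lambda^2+O(\delta^{1/2})\le-(4-\eta)$, uniformly in the means. Equation (6) and Lemma 3 complete the proof. ∎
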